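\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\Sigma}
\newcommand{\Cin}{C_{\mathrm{in}}}
\DeclareMathOperator{\tr}{tr}

\title[The limits of target networks]{The Limits of Target Networks in High-Dimensional Q-Learning}
\author{Claude}
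\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The target network of the Deep Q-Network (DQN) acts as a delay, and this delay is widely credited with stabilising training. We examine the claim in a Gaussian control problem with $d$ linear features and a replay buffer of size proportional to $d$. We determine exactly the smallest relative Bellman residual that can be reached with $o(d)$ target networks, however they are chosen. It vanishes if and only if an explicit load $\kappa$ is at most one, and for $\kappa<1$ Q-learning already converges with no target network. We then derive a self-consistent stochastic delay differential equation for DQN and find its convergence threshold for every target period. The delay can multiply the buffer size needed for convergence by the order of the horizon, and it can raise the variance to the point of exponential divergence. The proofs split the Bellman target according to the time at which each part of it becomes known.
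\end{abstract}

\maketitle

\section{Introduction}

Q-learning \cite{WD} estimates optimal action values by regressing repeatedly on its own predictions. With function approximation, this feedback may fail to settle. The Deep Q-Network (DQN) of \cite{Mnih} adds two devices. Transitions are stored in a replay buffer and reused, and the regression targets are computed from an old copy of the weights, called the target network.

Lu and Mo \cite{LM} approximated DQN by a stochastic delay differential equation (SDDE) whose delay is the target network. Their theorem concerns a fixed number of steps in a fixed dimension. By analogy with other delay equations, they suggested that the delay lowers the variance and thereby stabilises training. This raises two questions. Does the delay have that effect? And what is the most that any use of target networks could achieve?

In this paper we answer both questions for a model in which the number $d$ of features is proportional to the number $n$ of stored transitions. The model is favourable to Q-learning: the function class is closed under the Bellman operator and the data cover every direction. Any instability comes from the reuse of a finite buffer. Its strength is measured by a load $\kappa$, an explicit multiple of $d/(n-d)$.

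Our first result covers every algorithm that sees the next states through target networks, whatever its refresh schedule, averaging rule or optimiser. Up to a fixed normalisation, the least relative Bellman residual attainable with $o(d)$ targets is
\[
\Big(\int_0^1\big(\sqrt{\kappa f'(c)}-1\big)_+^2\dd c\Big)^{1/2},
\]
where $f'(c)$ is the probability that two weight vectors with correlation $c$ choose the same action. This quantity is positive exactly when $\kappa>1$. Q-learning without a target network converges whenever $\kappa<1$, so no such rule can move the threshold in its favour.

We then show that the usual periodic target network can do harm. As $d\to\infty$, DQN is described by an SDDE whose noise is generated by the buffer and survives the small step size limit. We find the convergence threshold of this equation for every delay. In one example with discount $0.99$, Q-learning converges once $n/d>1.005$, while DQN with a long target period diverges exponentially for $n/d<25$. We also bound the variance from both sides. When there are many actions and the features are positively correlated in time, the bounds agree to leading order and increase with the delay.

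\subsection{Literature review and motivations}

Long target periods were analysed through fitted Q-iteration in \cite{Fan}. Target networks are known to give stability when combined with regularisation \cite{ZYW}, truncation \cite{CCM} or over-parameterisation \cite{Che}, and under spectral conditions \cite{FSW,Lee}. Refresh schedules are optimised in the tabular case in \cite{Weiss}. For policy evaluation, \cite{WGP} shows that convergence without a target network does not imply convergence of fitted iteration, nor conversely. These works study particular update rules. We are not aware of an earlier sharp bound that holds for all rules. Our results do not conflict with theirs, since in our model the population dynamics is stable for every period.

High-dimensional limits for policy evaluation appear in \cite{Thomas,Brell,Bord}. There the update is linear, whereas here the maximum over actions plays a central role. Our limit equation is a relative of the mean-field equation for random neural networks of \cite{SCS}, whose transition to chaos is the model for the threshold $\kappa=1$. We derive it by Gaussian conditioning, as in \cite{Bolt,BM}. In its non-convergent phase the greedy policy keeps changing, which recalls the policy churn observed in \cite{Schaul}.

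The formula for the residual has the same shape as the algorithmic threshold of spherical spin glasses \cite{Subag,HS}. The algorithm that attains it adapts the orthogonal increments of \cite{Subag,Mont}. Our lower bound is a query bound and needs no stability assumption on the algorithm. For linear systems, a lower bound of order $d$ on the number of one-sided matrix-vector products was recently proved in \cite{DEM}.

\subsection{Notations and organization}

We write $|x|$ for the Euclidean norm. Given the feature covariance $\Sigma$, we put $\ip xy=x^T\Sigma y$ and $\|x\|=\ip xx^{1/2}$. The letter $L$ denotes constants that may depend on the model parameters but not on $d$. For kernels, $B\preceq B'$ means that $B'-B$ is positive semidefinite. Products and functions of kernels are taken entrywise, and $(g\otimes g)(t,s)=g_tg_s$.

Section \ref{s:set} describes the model and Section \ref{s:main} states the results. They are proved in Section \ref{s:proof}, from four lemmas whose proofs are in Appendix \ref{s:app}.

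\section{Background and setting}\label{s:set}

Fix a number of actions $K\ge1$, a discount $\gamma\in(0,1)$, a persistence $\beta\in(-1,1)$ and a noise level $\sigma\ge0$. Put $\chi=1-\gamma\beta$.

\begin{assumption}\label{a:1}
A state is a list of $K$ feature vectors in $\R^d$, one for each action. If the chosen action has feature $\phi$, then the reward and the next state are
\[
r=\chi(\theta_*^T\phi+\sigma\xi),\qquad \phi'_a=\beta\phi+\sqrt{1-\beta^2}\,\psi_a,\quad a=1,\dots,K,
\]
where $\xi\sim\mathcal N(0,1)$ and $\psi_1,\dots,\psi_K\sim\mathcal N(0,\Sigma)$ are independent.
\end{assumption}

We use action values $Q=\theta^T\phi+b$. The Bellman operator maps this class to itself and sends $\theta$ to $\chi\theta_*+\gamma\beta\theta$. Hence the optimal action-value function has weights $\theta_*$. Under uniformly random actions, the chosen feature has stationary law $\mathcal N(0,\Sigma)$.

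\begin{assumption}\label{a:2}
The buffer holds $n$ independent transitions $(\phi_i,r_i,(\phi'_{ia})_a)$ with $\phi_i\sim\mathcal N(0,\Sigma)$, and it is fixed during training. The vector $\theta_*$ and the initial weights $\theta_0$ have law $\mathcal N(0,I/d)$ and are independent of each other and of all $\phi_i,\xi_i,\psi_{ia}$. As $d\to\infty$, we have $d/n\to\alpha\in(0,1)$. Moreover $\tr\Sigma=d$, the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges.
\end{assumption}

Both assumptions are in force throughout. Let $I_0,I_1,\dots$ be independent uniform indices in $\{1,\dots,n\}$, and let $b_0=0$. DQN with step size $\eta$ and target period $m$ is
\begin{equation}\label{e:dqn}
\begin{gathered}
\delta_j=r_{I_j}+\gamma\max_a(\theta_j^-)^T\phi'_{I_ja}+\gamma b_j^--\theta_j^T\phi_{I_j}-b_j,\\
\theta_{j+1}=\theta_j+\eta\delta_j\phi_{I_j},\qquad b_{j+1}=b_j+\eta d\,\delta_j,
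\end{gathered}
\end{equation}
where $(\theta_j^-,b_j^-)$ is the iterate with index $m\lfloor j/m\rfloor$. This is the ordinary update for the feature vector $(\phi,\sqrt d)$, whose constant entry has the same size as $|\phi|$. The case $m=1$ is Q-learning without a target network.

Let $\Phi,\Phi'_a,\Psi_a$ be the $n\times d$ matrices with rows $\phi_i,\phi'_{ia},\psi_{ia}$, and regard $r$ and $\xi$ as vectors in $\R^n$. Put
\[
\Pi=I-\mathbf 1\mathbf 1^T/n,\qquad H=\Phi^T\Pi\Phi/n,\qquad \Phi^+=H^{-1}\Phi^T\Pi/n.
\]
Least squares with an intercept, applied to the targets built from $\theta$, returns the weights
\[
\cT(\theta)=\Phi^+\big(r+\gamma\max_a\Phi'_a\theta\big),
\]
where the maximum is taken in each coordinate. We call $\|\cT(\theta)-\theta\|$ the \emph{Bellman residual}. It vanishes at every rest point of the averaged update \eqref{e:dqn}. Assumption \ref{a:1} gives
\begin{equation}\label{e:F}
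\cT(\theta)-\theta=\chi\big(F(\theta)-\theta\big),\qquad F(\theta)=\theta_*+\sigma\Phi^+\xi+\bar\gamma\,\Phi^+M(\theta),
\end{equation}
where $M(\theta)=\max_a\Psi_a\theta$ and $\bar\gamma=\gamma\sqrt{1-\beta^2}/\chi$.

\begin{remark}
As in \cite{LM}, the samples are drawn independently from a buffer whose distribution does not change. We keep track of the size of that buffer, and we add no artificial noise to the update.
\end{remark}

\section{Main Results}\label{s:main}

Define the \emph{load} $\kappa$ and the constant $S$ by
\[
\kappa=\frac{\bar\gamma^2\alpha}{1-\alpha},\qquad S=1+\frac{\sigma^2\alpha}{1-\alpha}.
\]
Let $(Z_a,Z'_a)$, $a\le K$, be independent pairs of standard normal variables with correlation $c$, and put
\[
f(c)=\mathrm{Cov}\big(\max_aZ_a,\max_aZ'_a\big),\qquad v=f(1),\qquad \omega=\int_0^1\sqrt{f'(c)}\dd c.
\]
By Lemma \ref{l:f} below, $f'(c)$ is the probability that the two maxima occur at the same index. It increases from $1/K$ to $1$ on $[0,1]$. Thus the greedy policies of $\theta$ and $\theta'$ agree at a fresh state with probability $f'\big(\ip\theta{\theta'}/(\|\theta\|\|\theta'\|)\big)$.

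An \emph{algorithm with $k$ targets} is given $\Phi$, $r$ and the parameters $K,\gamma,\beta,\sigma,\Sigma$, and it may randomise. It chooses $\theta^1,\dots,\theta^k\in\R^d$ one after another. After choosing $\theta^j$ it receives all the next-state action values $\Phi'_1\theta^j,\dots,\Phi'_K\theta^j$. Finally it outputs a vector $\hat\theta$. There is no limit on its computation. The definition includes DQN with any refresh rule, any optimiser and any number of gradient steps between refreshes. It also allows targets that are averages or extrapolations of past weights.

\begin{theorem}\label{t:front}
Let
\[
\cR(\kappa)=\Big(\int_0^1\big(\sqrt{\kappa f'(c)}-1\big)_+^2\dd c\Big)^{1/2},
\]
and let $\epsilon>0$.

(i) There is $c_0>0$ such that every algorithm with at most $c_0d$ targets satisfies
\[
\|\cT(\hat\theta)-\hat\theta\|\ge\chi\,(\cR(\kappa)-\epsilon)\,\|\hat\theta\|
\]
with probability $1-o(1)$, uniformly over the algorithms.

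(ii) There is an algorithm, with a number of targets independent of $d$, which satisfies $\|\cT(\hat\theta)-\hat\theta\|\le\chi(\cR(\kappa)+\epsilon)\|\hat\theta\|$ with probability $1-o(1)$.
\end{theorem}

\begin{remark}
We have $\cR(\kappa)>0$ exactly when $\kappa>1$, that is, when $1/\alpha<1+\bar\gamma^2$. This threshold does not depend on $\Sigma$, $\sigma$ or $K$. The order $d$ in (i) is natural, since $d$ targets reveal the matrices $\Phi'_a$ completely. For $K=1$ one can then solve the linear equation $\cT(\theta)=\theta$ exactly.
\end{remark}

We now construct the SDDE for \eqref{e:dqn}. With probability tending to one, the spectrum of $H$ lies in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, by the singular value bounds for Gaussian matrices \cite{Ver}. By \cite{LP} there is a probability measure $\mu$ on this interval such that
\begin{equation}\label{e:LP}
d^{-1}\tr\big(\Sigma h(H)\big)\to\int h\dd\mu\quad\text{in probability, for every continuous }h.
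\end{equation}
The limiting spectral law of $H$ has a density \cite{SC}. A multiple of it dominates $\mu$, so $\mu$ has no atoms. The Marchenko--Pastur law for $\Sigma^{-1/2}H\Sigma^{-1/2}$ gives $\int\lambda^{-1}\dd\mu=1/(1-\alpha)$. Hence $\nu(\mathrm d\lambda)=(1-\alpha)\lambda^{-1}\mu(\mathrm d\lambda)$ is a probability measure.

Let $\tau\ge0$ be the delay. If $\tau>0$, put $\TT=\{0,\tau,2\tau,\dots\}$ and $[t]=\tau\lfloor t/\tau\rfloor$, and read integrals over $\TT$ as sums. In this case set
\[
\rho_\lambda=1-\chi(1-e^{-\lambda\tau}),\qquad A_\lambda(k\tau)=\rho_\lambda^k,\qquad w_\lambda(k\tau)=(1-\rho_\lambda)\rho_\lambda^{k-1}\quad(k\ge1),
\]
with $A_\lambda(0)=1$ and $w_\lambda(0)=0$. If $\tau=0$, put $\TT=[0,\infty)$, $[t]=t$, $A_\lambda(t)=e^{-\chi\lambda t}$ and $w_\lambda=\chi\lambda A_\lambda$. In both cases $\int_0^tw_\lambda=1-A_\lambda(t)$, and $A_\lambda,w_\lambda$ decay exponentially, uniformly on $[\lambda_-,\lambda_+]$. Define kernels on $\TT\times\TT$ by
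\[
\Cin=\int A_\lambda\otimes A_\lambda\dd\mu,\qquad
C_0=\Cin+\int(1-A_\lambda)\otimes(1-A_\lambda)\dd\big(\mu+(S-1)\nu\big).
\]
Note that $C_0(t,t)\ge1/2$ and that $C_0(t,s)\to S$ as $t,s\to\infty$.

The SDDE is
\begin{equation}\label{e:sdde}
\mathrm dX_t=-\lambda\big(X_t-\gamma\beta X_{[t]}-\chi\zeta_{[t]}\big)\dd t,\qquad X_0=0.
\end{equation}
Here $\lambda$ has law $\nu$, and $\zeta$ is an independent centred Gaussian process on $\TT$. The covariance of $\zeta$ is determined by the solution through
\[
\E\zeta_t\zeta_s=\kappa N_tN_sf\big(c(t,s)\big),\qquad c(t,s)=\frac{C(t,s)}{N_tN_s},
\]
where $C(t,s)=C_0(t,s)+\E X_tX_s$ and $N_t=C(t,t)^{1/2}$. For $t\in\TT$ we have $X_t=\int_0^tw_\lambda(u)\zeta_{t-u}\dd u$. So the system is equivalent to
\begin{equation}\label{e:C}
C=C_0+\kappa\,\cW\Gamma[C],
\end{equation}
where $\Gamma[B](t,s)=N_tN_sf\big(B(t,s)/(N_tN_s)\big)$ and
\[
\cW B(t,s)=\int\!\int_0^t\!\int_0^sw_\lambda(u)w_\lambda(u')B(t-u,s-u')\dd u'\dd u\,\nu(\mathrm d\lambda).
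\]

\begin{theorem}\label{t:lim}
Equation \eqref{e:C} has a unique continuous positive semidefinite solution. If $\eta d\to0$ and $m\eta\to\tau$, then for all $t,s\in\TT$ the iterates \eqref{e:dqn} satisfy
\[
\ip{\theta_{\lfloor t/\eta\rfloor}}{\theta_{\lfloor s/\eta\rfloor}}\to C(t,s),\qquad
\ip{\theta_{\lfloor t/\eta\rfloor}}{\theta_*}\to1-\int A_\lambda(t)\dd\mu
\]
in probability.
\end{theorem}

At large times the limiting error $\|\theta-\theta_*\|^2$ is therefore $N_t^2-1+o(1)$. It is orthogonal to the signal $\theta_*$, and we refer to it as the variance. We say that DQN \emph{converges} if $C(t,s)$ has a finite limit as $t,s\to\infty$. We say that it \emph{diverges exponentially} if $\limsup t^{-1}\log N_t>0$. In both notions, $d\to\infty$ comes first.

Put $P_\lambda=(1-\rho_\lambda)/(1+\rho_\lambda)$ if $\tau>0$, and $P_\lambda=0$ if $\tau=0$. Set
\[
\kappa_\tau=\kappa\max\Big\{1,\int P_\lambda^2\dd\nu\Big\},\qquad p_\tau=\int P_\lambda\dd\nu .
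\]
Then $\kappa_0=\kappa$, $\kappa_\tau$ is nondecreasing in $\tau$, and $p_\tau$ is strictly increasing.

\begin{theorem}\label{t:conv}
(i) If $\kappa_\tau<1$, then DQN converges, and $C(t,s)\to S/(1-\kappa v)$ exponentially fast in $\min(t,s)$.

(ii) If $\kappa_\tau>1$, then DQN does not converge. If $\kappa_\tau>K$, then it diverges exponentially.

(iii) Suppose that $\kappa>1$, and that $\beta\ge0$ or $\tau=0$. Unless DQN diverges exponentially, the agreement between its greedy policies satisfies
\[
\liminf_{t,s\to\infty}f'\big(c(t,s)\big)\le1/\kappa .
\]
\end{theorem}

\begin{remark}
If $\beta\ge0$, then $\kappa_\tau=\kappa$, and the period has no effect on the threshold. If $\beta<0$, long periods make it worse. For $\beta=-\gamma$, the critical value of $n/d$ is
\[
1+\frac{\gamma^2(1-\gamma^2)}{(1+\gamma^2)^2}\quad\text{at }\tau=0,\qquad\qquad \frac1{1-\gamma^2}\quad\text{as }\tau\to\infty .
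\]
For $\gamma=0.99$ these are about $1.005$ and $50.25$. With $K=2$ and $1.005<1/\alpha<25$, Q-learning converges, while every sufficiently long target period gives exponential divergence.
\end{remark}

The last theorem shows that the delay can do harm even when it leaves the convergence threshold unchanged.

\begin{theorem}\label{t:var}
Suppose that $\beta\ge0$ or $\tau=0$, and put $\Lambda_\tau=\kappa vp_\tau+\omega\sqrt{\kappa(1-p_\tau)}$.

(i) If $\kappa vp_\tau>1$, then DQN diverges exponentially.

(ii) If $\Lambda_\tau<1$, then $\sup_tN_t<\infty$ and
\[
\frac S{1-\kappa vp_\tau}\le\liminf_{t\to\infty}N_t^2\le\limsup_{T\to\infty}\frac{\int_0^TN_t^2\dd t}{\int_0^T\dd t}\le\frac S{1-\Lambda_\tau}.
\]
\end{theorem}

\begin{remark}
By Lemma \ref{l:f}, $\omega\le4/\log K$. So if $K\to\infty$, $\kappa=o(\log^2K)$ and $\kappa vp_\tau$ stays below a constant less than one, both bounds equal $(1+o(1))S/(1-\kappa vp_\tau)$. This expression increases with the delay.

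There is also a separation for every $K\ge2$, because $\omega^2<v$. Take $\beta=0$, so that $p_\tau\to1$ as $\tau\to\infty$, and let $1/v<\kappa<1/\omega^2$. Then Q-learning is bounded, while DQN with a long period diverges exponentially. For large $K$, $v$ is of order $1/\log K$, so this window extends from order $\log K$ to at least $(\log K)^2/16$.
\end{remark}

\section{Primary lemmas and the proofs of the main theorems}\label{s:proof}

We first state four lemmas, which are proved in Appendix \ref{s:app}.

\begin{lemma}\label{l:f}
On $[-1,1]$ we have $f(c)=\sum_{j\ge1}a_jc^j$ with $a_j\ge0$, and
\[
f'(c)=\mathbb P\big(\arg\max_aZ_a=\arg\max_aZ'_a\big).
\]
In particular $0\le f'\le1$, $f'(0)=1/K$ and $f'(1)=1$. If $K\ge2$, then $\omega^2<v$ and $\omega\le4/\log K$.
\end{lemma}

Let $\cF_0$ be generated by $\Phi,\xi,\theta_*,\theta_0$ and any auxiliary randomness. An \emph{adapted frame} is a sequence $e_1,\dots,e_\ell$, orthonormal for $\ip\cdot\cdot$, such that $e_j$ is $\cF_{j-1}$-measurable. Here $\cF_j$ is generated by $\cF_{j-1}$ and $\Psi_1e_j,\dots,\Psi_Ke_j$. For deterministic $u\in\R^\ell$ put
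\[
e(u)=\sum_ju_je_j,\qquad \pi_j=\sum_{l\le j}u_l^2,\qquad
z_j(u)=\bar\gamma\,\Phi^+\big(M(e(u))-\E[M(e(u))\mid\cF_j]\big).
\]
Thus $z_j(u)$ is the part of $F(e(u))$ that is still unknown after $j$ queries. We use the version that is continuous in $u$, given by \eqref{e:cond}, and we may then evaluate it at a random $u$.

\begin{lemma}\label{l:frame}
For every adapted frame, $F(Ne(u))=F(0)+Nz_0(u)$ for all $N\ge0$. Moreover, the following statements hold for continuous $h_1,h_2$.

(i) For every $\epsilon>0$ there is $c_0>0$ with the following property. If $\ell\le c_0d$, then with probability $1-o(1)$, uniformly over frames, all unit vectors $u$ and all $0\le i\le j\le\ell$ satisfy
\[
\big|\ip{z_i(u)}{z_j(u)}-\kappa\big(v-f(\pi_j)\big)\big|\le\epsilon,\qquad
\sum_{l\le\min(j+1,\ell)}\ip{z_j(u)}{e_l}^2\le\epsilon^2 .
\]

(ii) Let $\ell$ be fixed, and let $x$ be $\cF_0$-measurable and bounded in probability. Then $\ip{h_1(H)z_0(u)}x\to0$ and
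\[
\ip{h_1(H)z_0(u)}{h_2(H)z_0(u')}\to\kappa|u||u'|f\Big(\frac{u\cdot u'}{|u||u'|}\Big)\int h_1h_2\dd\nu
\]
in probability, uniformly for $u,u'$ in bounded sets.

(iii) For $x,x'\in\{\theta_0,\theta_*,\sigma\Phi^+\xi\}$, the product $\ip{h_1(H)x}{h_2(H)x'}$ converges in probability. The limit is $0$ for two different vectors, $\int h_1h_2\dd\mu$ for $x=x'\in\{\theta_0,\theta_*\}$, and $(S-1)\int h_1h_2\dd\nu$ in the remaining case. In particular $\|F(0)\|^2\to S$.
\end{lemma}

Let $\Omega_d$ be the event that the spectrum of $H$ lies in $[\lambda_-,\lambda_+]$, that $|\theta_0|,|\theta_*|\le2$, and that $|\xi|$ and the operator norms of $\Phi,\Psi_1,\dots,\Psi_K$ are at most $L\sqrt n$. Its probability tends to one. On $\Omega_d$, the maps $F$ and $\cT$ are Lipschitz and $F(0)$ is bounded, uniformly in $d$.

\begin{lemma}\label{l:flow}
Let $x_t$ solve $\dot x_t=H\big(\cT(x_{[t]})-x_t\big)$ with $x_0=\theta_0$. If $\eta d\to0$ and $m\eta\to\tau$, then $|\theta_{\lfloor t/\eta\rfloor}-x_t|\to0$ in probability for each $t$.
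\end{lemma}

In the last lemma, $C$ solves \eqref{e:C}, and $\Gamma$ is always formed with the norms $N_t$ of this solution.

\begin{lemma}\label{l:picard}
If $0\preceq B\preceq B'\preceq C$, then
\begin{equation}\label{e:schur}
\Gamma[B']-\Gamma[B]\succeq f'\Big(\frac B{N\otimes N}\Big)(B'-B)\succeq0 .
\end{equation}
Let $0\preceq B_0\preceq C_0$, and define $B^{(-1)}=0$ and $B^{(j+1)}=B_0+\kappa\cW\Gamma[B^{(j)}]$. These kernels increase for $\preceq$ and converge pointwise to a solution $B\preceq C$ of $B=B_0+\kappa\cW\Gamma[B]$. If $B_0=C_0$, then $B=C$. If $B_0=C_0-\Cin$, then $C(t,s)-B(t,s)\to0$ as $t\to\infty$, for each fixed $s$.
\end{lemma}

If $\beta\ge0$ or $\tau=0$, then $w_\lambda\ge0$ and $0<A_\lambda\le1$. In that case the iteration shows that all entries of $C$ and $\Gamma[C]$ are nonnegative.

\subsection{The least attainable residual}

Put $q_*=0$ if $\kappa\ge K$. Otherwise let $q_*$ be the largest $q\in(0,1]$ with $\kappa f'(q)\le1$. Then
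\[
\cR(\kappa)^2=\int_{q_*}^1\big(\sqrt{\kappa f'(c)}-1\big)^2\dd c .
\]
By \eqref{e:F}, it suffices to study $\|F(\hat\theta)-\hat\theta\|$.

\begin{proof}[Proof of Theorem \ref{t:front}(i)]
We may assume $\kappa>1$, so that $q_*<1$. Apply Gram--Schmidt to $F(0),\theta^1,\dots,\theta^k,\hat\theta$. Whenever a vector lies in the span of the earlier ones, append an arbitrary new orthogonal direction. Each vector of the list is determined by $\cF_0$ and the answers to the earlier ones, so we obtain an adapted frame with $\ell=k+2$. Write $\hat\theta=Ne(u)$ with $|u|=1$.

With probability $1-o(1)$ we have $\|F(\hat\theta)-\hat\theta\|\ge1/2-LN$. This proves the claim when $N$ is below a small constant $N_0$. Assume now that $N\ge N_0$, and put
\[
x=e(u),\qquad y=F(\hat\theta)/N=F(0)/N+z_0(u).
\]
We must bound $\|y-x\|$ from below.

Fix a grid $q_*=q_0<q_1<\dots<q_J=1$. For $i<J$, let $j_i$ be the index with $\pi_{j_i}\le q_i<\pi_{j_i+1}$. Let $U_i=z_{j_i}(u)$, and let $x^i$ be the projection of $x$ on the span of $e_1,\dots,e_{j_i+1}$. Apply Lemma \ref{l:frame}(i) with a tolerance $\epsilon'$, and recall that $F(0)$ is a multiple of $e_1$. For $i\le i'<J$, the following relations hold up to errors $L\epsilon'$:
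\begin{equation}\label{e:geom}
\begin{gathered}
\ip{U_i}{U_{i'}}=\ip y{U_{i'}}=\|U_{i'}\|^2,\qquad \ip{x^i}{U_{i'}}=0,\\
\|U_i\|^2\ge\kappa\big(v-f(q_i)\big),\qquad \|x-x^i\|^2\le1-q_i .
\end{gathered}
\end{equation}

Suppose first that they hold exactly. Put $U_J=0$ and $Y_i=U_{i-1}-U_i$ for $1\le i\le J$. The vectors $Y_i$ are orthogonal, and $\ip y{Y_i}=\|Y_i\|^2$. Let $s_i=\|Y_i\|$ and $t_i=\ip x{Y_i}/s_i$, with $t_i=0$ if $s_i=0$. Since $Y_{i'}$ is orthogonal to $x^i$ for $i'>i$, Bessel's inequality gives
\begin{equation}\label{e:tails}
\sum_{i'>i}t_{i'}^2\le1-q_i,\qquad\text{while}\qquad\sum_{i'>i}s_{i'}^2\ge\kappa\big(v-f(q_i)\big).
\end{equation}
Define $l_i>0$ by $l_i^2(q_i-q_{i-1})=\kappa\big(f(q_i)-f(q_{i-1})\big)$. By convexity and the choice of $q_*$, we have $1\le l_1\le\dots\le l_J$. Bessel's inequality and $2st\le s^2/l+lt^2$ give
\[
\|y-x\|^2\ge\sum_i(s_i-t_i)^2\ge\sum_i\Big(1-\frac1{l_i}\Big)s_i^2-\sum_i(l_i-1)t_i^2 .
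\]
Both sequences of coefficients are nonnegative and nondecreasing. Summation by parts and \eqref{e:tails} therefore allow us to replace $s_i^2$ by $l_i^2(q_i-q_{i-1})$ and $t_i^2$ by $q_i-q_{i-1}$. This yields
\begin{equation}\label{e:riem}
\|y-x\|^2\ge\sum_{i=1}^J(l_i-1)^2(q_i-q_{i-1}).
\end{equation}

The relations \eqref{e:geom} and \eqref{e:riem} involve only the Gram matrix of the $2J+2$ vectors $x,y,x^i,U_i$. This matrix lies in a compact set that does not depend on $d$. Hence the approximate relations imply \eqref{e:riem} up to an error that tends to zero with $\epsilon'$, uniformly in $d$. The right side of \eqref{e:riem} is a Riemann sum for $\cR(\kappa)^2$. Choose first the grid, then $\epsilon'$, and then $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:front}(ii)]
Fix $N>0$ and $0=\pi_0<\pi_1<\dots<\pi_\ell=1$, to be chosen below. Let $u_j=\sqrt{\pi_j-\pi_{j-1}}$ and $h(c)=S/N^2+\kappa f(c)$. Put
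\[
Y_0=F(0)/N,\qquad Y_j=z_{j-1}(u)-z_j(u)\quad(1\le j\le\ell).
\]
The algorithm knows $F(0)=\Phi^+r/\chi$. By \eqref{e:cond}, it can compute $Y_j$ once it has queried $e_1,\dots,e_j$. It takes $e_{j+1}$ to be the normalised component of $Y_j$ orthogonal to $e_1,\dots,e_j$, and it outputs $\hat\theta=Ne(u)$.

By Lemma \ref{l:frame}, the vectors $Y_0,\dots,Y_\ell$ are asymptotically orthogonal, and $\|Y_j\|^2\to h(\pi_j)-h(\pi_{j-1})>0$, with the convention $h(\pi_{-1})=0$. By induction, $e_{j+1}=Y_j/\|Y_j\|+o(1)$. Since $F(\hat\theta)/N=\sum_jY_j$, we obtain
\begin{equation}\label{e:ach}
\frac{\|F(\hat\theta)-\hat\theta\|^2}{\|\hat\theta\|^2}\to\sum_{j=0}^\ell\Big(\sqrt{h(\pi_j)-h(\pi_{j-1})}-u_{j+1}\Big)^2,\qquad u_{\ell+1}:=0 .
\end{equation}

Set $\pi_{j+1}=h(\pi_j)$ for $j<j_0$, and continue with a uniform grid on $[\pi_{j_0},1]$. The terms with $j<j_0$ vanish. As the mesh tends to zero, the right side of \eqref{e:ach} tends to
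\begin{equation}\label{e:ach2}
h(\pi_{j_0})-\pi_{j_0}+\int_{\pi_{j_0}}^1\big(\sqrt{\kappa f'(c)}-1\big)^2\dd c .
\end{equation}
If $\kappa\ge K$, take $j_0=0$ and $N$ large. If $\kappa<K$, choose $N$ so that $S/N^2=q_*-\kappa f(q_*)$, which is positive. Then $h(c)-c=\int_c^{q_*}(1-\kappa f')>0$ for $c<q_*$, so the iterates of $h$ increase strictly to $q_*$, and we take $j_0$ large. In both cases \eqref{e:ach2} is as close to $\cR(\kappa)^2$ as we wish.
\end{proof}

\subsection{Approximation by the delay equation}

\begin{proof}[Proof of Theorem \ref{t:lim}]
By Lemma \ref{l:flow} we may work with $x_t$. First let $\tau>0$. Equation \eqref{e:C} is then a recursion, so it has a unique solution, which is positive semidefinite. Solving the flow over one period gives
\[
x_{t+\tau}=x_t+\chi(I-e^{-\tau H})\big(F(x_t)-x_t\big),\qquad t\in\TT.
\]
Substituting $H$ for $\lambda$ in $A_\lambda$ and $w_\lambda$, we can write this as
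\begin{equation}\label{e:duh}
x_t=A_H(t)\theta_0+\big(I-A_H(t)\big)F(0)+\int_0^tw_H(s)\big(F(x_{t-s})-F(0)\big)\dd s .
\end{equation}
Gram--Schmidt applied to $x_0,x_\tau,\dots,x_{k\tau}$ gives an adapted frame. We have $x_t=e(u^t)$, where $u^t\cdot u^s=\ip{x_t}{x_s}$ and the vectors $u^t$ are bounded on $\Omega_d$. Also $F(x_t)-F(0)=z_0(u^t)$.

Take inner products in \eqref{e:duh} and apply Lemma \ref{l:frame}(ii) and (iii). The Gram matrix $\ip{x_t}{x_s}$ satisfies the recursion \eqref{e:C} up to errors that tend to zero in probability. By induction on $\max(t,s)$ and continuity, it converges to $C$. The limit of $\ip{x_t}{\theta_*}$ follows in the same way.

For $\tau=0$, write $x^\tau$ and $C^\tau$ to show the dependence on the delay. On $\Omega_d$, Gronwall's inequality shows that $x^0$ is $L_T$-Lipschitz on $[0,T]$, and that $|x^\tau_{[t]}-x^0_t|\le L_T\tau$ there. Hence, as $\tau\downarrow0$, the kernels $C^\tau([t],[s])$ converge locally uniformly to a continuous kernel $C$, which is the limit in probability of $\ip{x^0_t}{x^0_s}$. The sums in \eqref{e:C} converge to the corresponding integrals, so $C$ solves the equation with $\tau=0$. The overlap with $\theta_*$ passes to the limit as well.

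Finally, any positive semidefinite solution has $N_t^2\ge C_0(t,t)\ge1/2$. On this range $\Gamma[C](t,s)$ is a locally Lipschitz function of $(C(t,s),C(t,t),C(s,s))$. Uniqueness follows from Gronwall's inequality.
\end{proof}

\subsection{The convergence threshold}

For $\tau>0$, the transfer function of $w_\lambda$ is
\[
\hat w_\lambda(z)=\sum_kw_\lambda(k\tau)z^k=\frac{(1-\rho_\lambda)z}{1-\rho_\lambda z}.
\]
The function $|\hat w_\lambda(e^{iy})|^2$ is convex in $\cos y$, and $\hat w_\lambda(1)=1$, $\hat w_\lambda(-1)=-P_\lambda$. Therefore
\begin{equation}\label{e:gain}
\kappa\sup_y\int|\hat w_\lambda(e^{iy})|^2\dd\nu=\kappa_\tau .
\end{equation}
For $\tau=0$ the same identity holds with the Fourier transform $\chi\lambda/(\chi\lambda+iy)$.

\begin{proof}[Proof of Theorem \ref{t:conv}(i)]
The kernel $C_0$ is the Gram kernel of the vectors
\[
\mathbf a_t=\big(A_\cdot(t),1-A_\cdot(t)\big)\in L^2(\mu)\oplus L^2\big(\mu+(S-1)\nu\big),
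\]
which converge exponentially fast. So $C$ is the Gram kernel of $\mathbf x_t=(\mathbf a_t,X_t)$, where $X_t$ is viewed as a square-integrable random variable. Since $v\le1$ and $f'\le1$,
\begin{equation}\label{e:lip}
\E(\zeta_t-\zeta_s)^2=\kappa v(N_t-N_s)^2+2\kappa N_tN_s\big(v-f(c(t,s))\big)\le\kappa|\mathbf x_t-\mathbf x_s|^2 .
\end{equation}
This bound remains true when all processes are extended by zero to negative times.

Let $h\in\TT$ with $h\le\max(\tau,1)$, and write $D\mathbf x_t=\mathbf x_t-\mathbf x_{t-h}$. Then $DX=w_\lambda*D\zeta$. As $z\downarrow0$, we have $e^{zt}w_\lambda(t)\to w_\lambda(t)$ in $L^1(\TT)$, uniformly in $\lambda$. Use Plancherel's theorem, causality, the independence of $\lambda$ and $\zeta$, \eqref{e:gain} and \eqref{e:lip}. They give $z>0$ and $\kappa'<1$ such that
\[
\int_0^Te^{2zt}|D\mathbf x_t|^2\dd t\le L+\kappa'\int_0^Te^{2zt}|D\mathbf x_t|^2\dd t
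\]
for all $T$ and $h$. So these integrals are uniformly bounded. The Cauchy--Schwarz inequality in $DX=w_\lambda*D\zeta$ now gives $|D\mathbf x_t|\le Le^{-zt}$.

Hence $\mathbf x_t$ converges exponentially fast. By \eqref{e:lip}, $\zeta_t$ has a limit in $L^2$. Since $\int_0^\infty w_\lambda=1$, $X_t$ has the same limit. Thus $N_\infty^2=S+\kappa vN_\infty^2$.
\end{proof}

For the other two parts we isolate the influence of the initial weights. Let $B$ be the kernel of Lemma \ref{l:picard} with $B_0=C_0-\Cin$, and put $\Delta=C-B\succeq0$. Let $c_1=\liminf_{t,s\to\infty}c(t,s)$, and suppose that $c_1\ge0$. We claim that there is $g:\TT\to[-1,1]$ such that
\begin{equation}\label{e:Delta}
\liminf_{t\to\infty}g_t\ge\sqrt{c_1},\qquad \Delta\succeq\Cin+\kappa\,\cW\big[f'(g\otimes g)\Delta\big].
\end{equation}

Write $B/(N\otimes N)$ as the Gram kernel of vectors $\mathbf p_t$ in a Hilbert space. They satisfy $|\mathbf p_t|\le1$. Let $\mathcal K$ be the set of weak limits of sequences $\mathbf p_{t_i}$ with $t_i\to\infty$. For fixed $s$, we have $\langle\mathbf p_t,\mathbf p_s\rangle-c(t,s)\to0$ as $t\to\infty$, by Lemma \ref{l:picard} and $N_t^2\ge1/2$. Taking two successive limits gives $\langle\mathbf p,\mathbf p'\rangle\ge c_1$ on $\mathcal K$, and hence on its closed convex hull.

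Let $\bar{\mathbf p}$ be the element of least norm in this hull. Then $\langle\mathbf p,\bar{\mathbf p}\rangle\ge|\bar{\mathbf p}|^2\ge c_1$ for all $\mathbf p\in\mathcal K$. Put $g_t=\langle\mathbf p_t,\bar{\mathbf p}\rangle/|\bar{\mathbf p}|$ if $c_1>0$, and $g=0$ if $c_1=0$. This gives the first part of \eqref{e:Delta}, and also $B/(N\otimes N)\succeq g\otimes g$. The second part follows from $\Delta=\Cin+\kappa\cW(\Gamma[C]-\Gamma[B])$, from \eqref{e:schur} and from the Schur product theorem.

\begin{proof}[Proof of Theorem \ref{t:conv}(iii)]
Here $c_1\ge0$. Suppose that $\kappa f'(c_1)>1$ and that DQN does not diverge exponentially. The operator $\mathcal LG=\kappa\cW[f'(g\otimes g)G]$ preserves the order $\preceq$, and it also preserves nonnegativity of entries. By \eqref{e:Delta}, the partial sums of $G=\sum_{j\ge0}\mathcal L^j\Cin$ are $\preceq\Delta\preceq C$. Therefore
\[
0<G(t,s)\le N_tN_s,\qquad G=\Cin+\mathcal LG .
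\]
Choose $t_1\in\TT$ and $\kappa'>1$ with $\kappa f'(g_tg_s)\ge\kappa'$ for $t,s\ge t_1$. For $z>0$, the integral $\hat G=\iint_{t,s\ge t_1}e^{-z(t+s)}G(t,s)\dd t\dd s$ is positive and finite. The equation for $G$ gives
\[
\hat G\ge\kappa'\hat G\int\Big(\int_0^\infty e^{-zt}w_\lambda(t)\dd t\Big)^2\dd\nu .
\]
The last factor tends to one as $z\downarrow0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:conv}(ii)]
Suppose that $\kappa_\tau>1$ and that DQN converges. Then $c_1=1$, $g_t\to1$ and $\Delta$ is bounded. For $\tau=0$ this contradicts (iii). Let $\tau>0$, and index time by integers. The weights may now change sign.

The series $f'$ is a probability generating function, so $f'(g_jg_k)-f'(g_j)f'(g_k)$ is a covariance kernel. Let $a$ be a unit vector of $L^2(\nu)$, and let $W$ be the matrix of convolution with $\sqrt\kappa\int a(\lambda)w_\lambda\dd\nu$. By the Cauchy--Schwarz inequality, $\kappa\cW G\succeq WGW^T$ for every $G\succeq0$. Here and in the next display, products involving $W$ and $U$ are matrix products. Thus \eqref{e:Delta} gives
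\begin{equation}\label{e:U}
\Delta\succeq\Cin+U\Delta U^T,\qquad U=W\operatorname{diag}\big(f'(g_k)\big).
\end{equation}

Put $\varphi(z)=\sqrt\kappa\int a(\lambda)\hat w_\lambda(z)\dd\nu$. Taking $a=1$ or $a$ proportional to $P_\lambda$, we can arrange that $|\varphi(1)|$ or $|\varphi(-1)|$ equals $\sqrt{\kappa_\tau}$. Choose $z_0\in(-1,1)$ with $|\varphi(z_0)|>1$. Since $\varphi$ is analytic and not constant, there is $R\in(|z_0|,1)$ such that $\varphi\ne\varphi(z_0)$ on the circle $|z|=R$.

Consider the space of sequences with $\sum_kR^{-2k}|y_k|^2<\infty$. On it, $W^T-\varphi(z_0)$ is unitarily equivalent to the Toeplitz operator with symbol $\varphi(R/z)-\varphi(z_0)$, $|z|=1$. A Toeplitz operator with a continuous nonvanishing symbol is Fredholm, and its index is minus the winding number of the symbol \cite{BS}. In our case the index is the number of zeros of $\varphi-\varphi(z_0)$ in $|z|<R$, which is positive. Since $f'(g_k)\to1$, the operator $U^T-W^T$ is compact. So $U^T-\varphi(z_0)$ also has positive index, and there is a real $y\ne0$ in this space with $U^Ty=\varphi(z_0)y$.

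The sequence $y$ is summable and the kernels are bounded, so we may test \eqref{e:U} against it:
\[
y^T\Delta y\ge y^T\Cin y+\varphi(z_0)^2\,y^T\Delta y .
\]
Hence $0=y^T\Cin y=\int\big(\sum_ky_k\rho_\lambda^k\big)^2\dd\mu$. As $\mu$ has no atoms, the power series $\sum_ky_k\rho^k$ has infinitely many zeros in $[-1,1]$. Its radius of convergence exceeds one, so $y=0$. This contradiction proves the first assertion.

Now let $\kappa_\tau>K$, with any $\tau\ge0$. Taking $B=0$ in \eqref{e:schur} gives $C\succeq\Cin+(\kappa/K)\cW C$. For small $z>0$, one of the functions $y_t=e^{-zt}$ and, when $\tau>0$, $y_t=(-1)^{t/\tau}e^{-zt}$ satisfies
\[
\kappa':=\frac\kappa K\int\Big(\int_0^\infty y_tw_\lambda(t)\dd t\Big)^2\dd\nu>1 .
\]
If $\int_0^\infty e^{-zt}N_t\dd t$ were finite, testing against $y$ would give $y^TCy\ge y^T\Cin y+\kappa'y^TCy$. This is impossible, because $\int_0^\infty y_tA_\lambda(t)\dd t>0$ and so $y^T\Cin y>0$. Hence $\limsup t^{-1}\log N_t\ge z$.
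\end{proof}

\subsection{The variance}

The upper bound rests on the fact that $X_t$ cannot align well with its own forcing $\zeta_t$. The Cauchy--Schwarz inequality would give the next lemma with $\sqrt v$ in place of $\omega$.

\begin{lemma}\label{l:align}
For all $a\in L^2(\nu)$ and $t\in\TT$, we have $\E[a(\lambda)X_t\zeta_t]\le\|a\|_{L^2(\nu)}\sqrt\kappa\,\omega N_t^2$.
\end{lemma}

\begin{proof}
Take the iterates $B^{(j)}$ of Lemma \ref{l:picard} with $B_0=C_0$. The numbers $\pi_j=B^{(j)}(t,t)/N_t^2$ increase from $\pi_{-1}=0$ to $1$. For $j\ge0$, let $\zeta^j$ be a centred Gaussian process, independent of $\lambda$, with covariance $\kappa(\Gamma[B^{(j)}]-\Gamma[B^{(j-1)}])$. Let $X^j=w_\lambda*\zeta^j$. Then
\[
\E(\zeta^j_t)^2=\kappa N_t^2\big(f(\pi_j)-f(\pi_{j-1})\big),\qquad \E(X^j_t)^2=N_t^2(\pi_{j+1}-\pi_j).
\]
The covariances of the $\zeta^j$ add up to that of $\zeta$, and $\E[aX_t\zeta_t]$ is linear in this covariance. Hence
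\[
\E[aX_t\zeta_t]=\sum_j\E[aX_t^j\zeta_t^j]\le\|a\|_{L^2(\nu)}\sqrt\kappa N_t^2\sum_j\sqrt{\big(f(\pi_j)-f(\pi_{j-1})\big)(\pi_{j+1}-\pi_j)} .
\]
Put $\omega_j=\int_{\pi_{j-1}}^{\pi_j}\sqrt{f'}$. Since $f'$ is positive and nondecreasing on $[0,1]$,
\[
f(\pi_j)-f(\pi_{j-1})\le\sqrt{f'(\pi_j)}\,\omega_j,\qquad \pi_{j+1}-\pi_j\le\omega_{j+1}/\sqrt{f'(\pi_j)} .
\]
The last sum is therefore at most $\sum_j\sqrt{\omega_j\omega_{j+1}}\le\sum_j\omega_j=\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:var}]
Let $\tau>0$. All terms of $\cW\Gamma[C]$ are nonnegative. Keeping only those with $u=u'$, we get
\[
N_t^2\ge C_0(t,t)+\kappa v\sum_{u\in\TT,\,u\le t}\Big(\int w_\lambda(u)^2\dd\nu\Big)N_{t-u}^2 .
\]
The coefficients in brackets add up to $p_\tau$ over $\TT$. If $\kappa vp_\tau>1$, multiply by $e^{-zt}$ and sum over $t$. For small $z>0$ this forces $\sum_te^{-zt}N_t^2=\infty$, which proves (i). If $\kappa vp_\tau<1$, Fatou's lemma gives $\liminf N_t^2\ge S+\kappa vp_\tau\liminf N_t^2$, which is the lower bound in (ii). For $\tau=0$ that bound follows from $N_t^2\ge C_0(t,t)$.

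For the upper bound with $\tau>0$, put $V_t=\E[X_t^2/(1-\rho_\lambda^2)]$. Since $X_{t+\tau}=\rho_\lambda X_t+(1-\rho_\lambda)\zeta_t$,
\[
V_{t+\tau}-V_t=-\E X_t^2+\E[(1-P_\lambda)X_t\zeta_t]+\kappa vp_\tau N_t^2 .
\]
For $\tau=0$, the function $V_t=\E[X_t^2/(2\chi\lambda)]$ satisfies the same identity with $\dot V_t$ on the left. As $0\le P_\lambda\le1$, we have $\int(1-P_\lambda)^2\dd\nu\le1-p_\tau$. By Lemma \ref{l:align}, the right side is at most
\[
C_0(t,t)-(1-\Lambda_\tau)N_t^2 .
\]
Since $V_0=0$ and $V_t\ge0$, integration over time gives the bound on the average. Finally, $V_t$ is comparable to $\E X_t^2\le N_t^2$, so the same inequality shows that $V_t$, and hence $N_t$, is bounded.
\end{proof}

\section{Conclusion}

In the model studied here, the two devices of DQN play very different roles. The size of the replay buffer decides whether the Bellman iteration can settle. When it is too small, no choice of $o(d)$ target networks removes the residual, and Theorem \ref{t:front} gives the exact amount that remains. When it is large enough, no target network is needed, and a periodic one can destroy convergence. The suggestion of \cite{LM} that the delay reduces variance therefore does not hold in general.

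Our results concern Gaussian linear features and a fixed buffer. They do not cover learned features, or instability that is already present in the population dynamics, where target networks are known to help. Within the model, the exact boundary between bounded and divergent behaviour remains open for fixed $K\ge2$.

\appendix

\section{Proof of lemmas in Section \ref{s:proof}}\label{s:app}

\subsection{Proof of Lemma \ref{l:f}}

These are standard facts about Gaussian noise stability; see \cite{Chat}. By Mehler's formula, $a_j$ is the squared norm of the component of degree $j$ in the Hermite expansion of the maximum. Gaussian integration by parts gives $f'(c)=\E[\nabla\max(Z)\cdot\nabla\max(Z')]$, which is the stated probability.

If $K\ge2$, then $f'$ is not constant, so $\omega^2<\int_0^1f'=v$. For $c\in[0,1]$, hypercontractivity gives $\mathbb P(Z\in A,Z'\in A)\le\mathbb P(Z\in A)^{2/(1+c)}$. Apply this to the $K$ sets on which a given coordinate is largest. We obtain $f'(c)\le K^{-(1-c)/(1+c)}\le K^{-(1-c)/2}$, and hence $\omega\le4/\log K$.

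\subsection{Proof of Lemma \ref{l:frame}}

The matrices $\Psi_a\Sigma^{-1/2}$ are standard Gaussian, and the vectors $\Sigma^{1/2}e_j$ are orthonormal in the Euclidean sense. Given $\cF_{j-1}$, the restrictions of these matrices to the orthogonal complement of the first $j-1$ directions are still standard Gaussian. By induction, the variables $G_{j,ia}=(\Psi_ae_j)_i$ are independent standard normal variables, independent of $\cF_0$. Consequently
\begin{equation}\label{e:cond}
\E[M(e(u))_i\mid\cF_j]=\E_Z\max_a\Big(\sum_{l\le j}u_lG_{l,ia}+\sqrt{|u|^2-\pi_j}\,Z_a\Big),
\end{equation}
where $\E_Z$ averages over independent standard normal $Z_a$. For $j=0$ this does not depend on $i$. Since $\Phi^+\mathbf 1=0$ and $M$ is positively homogeneous, the first assertion follows.

Write $D_j(u)=M(e(u))-\E[M(e(u))\mid\cF_j]$. With probability $1-o(1)$, the spectrum of $H$ lies in $[\lambda_-,\lambda_+]$ and each $n\times\ell$ matrix $(G_{l,ia})_{i,l}$ has norm at most $3\sqrt n$. On this event $\|\Phi^+\|_{\mathrm{op}}\le L/\sqrt n$, because $\Phi^+(\Phi^+)^T=H^{-1}/n$. By \eqref{e:cond}, every map $u\mapsto z_j(u)$ is then $L$-Lipschitz. It therefore suffices to treat $u$ in a finite net. Below we condition on $\cF_0$ and assume the bound on the spectrum of $H$.

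(i) Fix a unit vector $u$ and $i\le j$. The $n$ pairs of corresponding coordinates of $D_i(u)$ and $D_j(u)$ are independent, identically distributed and centred. Two copies of a coordinate of $M(e(u))$ that are conditionally independent given $\cF_j$ have covariance $f(\pi_j)$. By orthogonality of martingale increments, each pair therefore has covariance $v-f(\pi_j)$.

The coordinates of $D_i(u)\pm D_j(u)$ are $4$-Lipschitz functions of standard Gaussian variables, so they are sub-Gaussian with an absolute constant. The matrix $R=\bar\gamma^2(\Phi^+)^T\Sigma\Phi^+$ satisfies
\[
\|R\|_{\mathrm{op}}\le L/n,\qquad \|R\|_{\mathrm{HS}}^2\le L/n,\qquad \tr R=\bar\gamma^2\tr(\Sigma H^{-1})/n\to\kappa .
\]
Let $\epsilon\le1$. By the Hanson--Wright inequality \cite{Ver} and polarisation, $\ip{z_i(u)}{z_j(u)}=D_i^TRD_j$ differs from $(v-f(\pi_j))\tr R$ by more than $\epsilon/4$ with probability at most $4e^{-\epsilon^2n/L}$.

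Next let $j<\ell$, and fix a unit vector $u'$ supported on the first $j+1$ coordinates. The vector $(\Phi^+)^T\Sigma e(u')$ is $\cF_j$-measurable and has norm at most $L/\sqrt n$. Given $\cF_j$, the coordinates of $D_j(u)$ are independent and centred, and they are $1$-Lipschitz functions of the remaining Gaussian variables. Hence $|\ip{z_j(u)}{e(u')}|>\epsilon/4$ with probability at most $2e^{-\epsilon^2n/L}$. For $j=\ell$ we have $z_j=0$.

Nets of mesh $\epsilon/L$ for $u$ and $u'$ have at most $(L/\epsilon)^\ell$ points each. A union bound over the nets and the indices gives a failure probability of at most
\[
o(1)+6(\ell+1)^2(L/\epsilon)^{2\ell}e^{-\epsilon^2n/L}.
\]
This tends to zero for $\ell\le c_0d$ when $c_0$ is small. None of the bounds depends on the frame.

(ii) Replace $R$ by $\bar\gamma^2(\Phi^+)^Th_1(H)\Sigma h_2(H)\Phi^+$. By \eqref{e:LP}, its trace tends to
\[
\bar\gamma^2\alpha\int h_1h_2\,\lambda^{-1}\dd\mu=\kappa\int h_1h_2\dd\nu .
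\]
For fixed $u,u'$, the form $D_0(u)^TRD_0(u')$ has conditional mean $|u||u'|f\big(u\cdot u'/(|u||u'|)\big)\tr R$. Its conditional variance is $O(\|R\|^2_{\mathrm{HS}})=O(1/n)$. The linear form $\ip{h_1(H)z_0(u)}x$ has conditional mean zero and variance $O(|x|^2/n)$. A finite net gives uniformity.

(iii) The same computation of means and variances applies to the Gaussian vectors $\theta_0,\theta_*,\xi$, which are independent of each other and of $\Phi$.

\subsection{Proof of Lemma \ref{l:flow}}

Condition on data in $\Omega_d$, and let $\|\cdot\|_2$ be the $L^2$ norm over the indices $I_j$. Put $Q_j=1+\max_{i\le j}\|\theta_i\|_2$ and
\[
y^j=r+\gamma\max_a\Phi'_a\theta_j^--\Phi\theta_j\in\R^n .
\]
Then $\|y^j_{I_j}\|_2\le LQ_j$, and $b_{j+1}=(1-\eta d)b_j+\eta d(\gamma b_j^-+y^j_{I_j})$. When $\eta d\le1$, induction gives $\|b_j\|_2\le LQ_j/(1-\gamma)$. After enlarging $L$, we also have $\|\delta_j\|_2\le LQ_j$.

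Let $\bar\phi=\Phi^T\mathbf 1/n$, so that $|\bar\phi|\le L$. The increment of $\theta_j-b_j\bar\phi/d$ is $\eta\delta_j(\phi_{I_j}-\bar\phi)$. Its $L^2$ norm is at most $L\eta\sqrt d\,Q_j$, and its conditional mean is
\[
\eta\,\Phi^T\Pi y^j/n=\eta H\big(\cT(\theta_j^-)-\theta_j\big).
\]
By orthogonality of martingale increments, for $j\eta\le T$,
\[
\Big\|\theta_j-\theta_0-\eta\sum_{i<j}H\big(\cT(\theta_i^-)-\theta_i\big)\Big\|_2\le L\big(\sqrt{T\eta d}+d^{-1}\big)Q_j .
\]
The drift is uniformly Lipschitz and $\eta d\to0$, so Gronwall's inequality gives $Q_j\le L_T$. The path $x$ is $L_T$-Lipschitz on $[0,T]$. A second application of Gronwall's inequality yields
\[
\sup_{t\le T}\|\theta_{\lfloor t/\eta\rfloor}-x_t\|_2\le L_T\Big(\sqrt{\eta d}+d^{-1}+\int_0^T\big|m\eta\lfloor t/(m\eta)\rfloor-[t]\big|\dd t\Big),
\]
where the last integral is with respect to Lebesgue measure. It tends to zero by dominated convergence.

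\subsection{Proof of Lemma \ref{l:picard}}

For positive semidefinite kernels $G$ and $G'$, the binomial formula and the Schur product theorem give $(G+G')^j-G^j\succeq jG^{j-1}G'\succeq0$. Take $G=B/(N\otimes N)$ and $G'=(B'-B)/(N\otimes N)$, multiply by $a_j$ and sum. This proves \eqref{e:schur}.

The operator $\cW$ preserves $\preceq$. By induction, the iterates increase and stay below $C$. Their quadratic forms converge, and hence so do their entries. Dominated convergence gives the equation for $B$.

Let $|\cW|$ be defined like $\cW$, with $|w_\lambda|$ in place of $w_\lambda$. Since $|f'|\le1$, we have the entrywise bound
\[
|C-B|\le|C_0-B_0|+\kappa|\cW|\,|C-B| .
\]
If $\tau>0$, then $(|\cW|^j1)(t,s)$ is at most $L^j$ and vanishes for $j\tau>s$. If $\tau=0$, it is at most $(Ls)^j/j!$. Both bounds are uniform in $t$. Since $C-B$ is locally bounded, iteration gives
\[
|C-B|\le\sum_{j\ge0}\kappa^j|\cW|^j\,|C_0-B_0| .
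\]
The right side is zero if $B_0=C_0$. If $C_0-B_0=\Cin$, it tends to zero as $t\to\infty$ with $s$ fixed, by dominated convergence. Indeed, $\Cin$ is bounded and $\sup_s|\Cin(t,s)|\to0$.

\end{document}
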